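# On the convergence of conjugate gradient projection methods for box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dembo and Tulowitzki stated that their conjugate gradient projection methods converge on every strictly convex quadratic program with box constraints, for any backtracking factor $\sigma\in(0,1)$, Armijo constant $\gamma\in(0,\frac12)$ and forcing sequence. That statement is false as printed. We give a short proof of a corrected one: if $\gamma\le\sigma$, every infinite run that restarts its conjugate gradient recurrence infinitely often converges to the solution. A simple safeguard secures the restarts without changing the line search. Two examples in the plane show that neither added hypothesis can be omitted.

## 1. Introduction

We consider the problem

$$(BQP)\qquad \text{minimize}\quad Q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad l\le x\le u,$$

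where $c,l,u\in R^n$, $l\le u$, and $H$ is symmetric with smallest eigenvalue $\mu>0$. Large instances come from obstacle problems, bounded least squares and optimal control. For these it pays to change many active constraints in a single step.

Polyak [9] applied conjugate gradients to one face of the box at a time. Bertsekas [2] analyzed backtracking along the projection of the gradient ray. Dembo and Tulowitzki [5] combined the two ideas, using the ordinary Armijo test [1] in place of Bertsekas' test. Their main result [5, Proposition 3.1] says that every method in their Framework #1 stops at the solution of BQP or converges to it.

This result cannot be proved at its printed strength, because it is false. It fails in two separate ways.

- If the backtracking factor $\sigma$ is smaller than the Armijo constant $\gamma$, the iterates can creep toward a bound and converge to a nonoptimal point. This happens for every forcing sequence.
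- For every $\sigma$ and $\gamma$, there is a forcing sequence with which the conjugate gradient recurrence can run forever on the wrong face. The proof in [5] takes for granted that this is impossible.

We prove that nothing else can prevent an infinite run from converging. If $\gamma\le\sigma$, every infinite run with infinitely many restarts converges to the solution, for any forcing sequence and without a nondegeneracy assumption. The inequality holds for the values $\sigma=.6$, $\gamma=.1$ used in the experiments of [5], and for every $\sigma\ge\frac12$.

The proof consists of one estimate on a rejected step and a count of active constraints. It needs no directional derivatives along the projected path and no property of conjugate gradients. We know of no earlier valid proof for this iteration.

Section 2 fixes the notation. Section 3 states the framework, proves convergence, introduces the safeguard and discusses related work. Section 4 contains the counterexamples.

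## 2. Notation and Definitions

Write $g(x)=Hx+c$, and let $[y]^\#$ be the projection of $y$ onto the box. At a feasible point the **active** and **binding** sets are

$$\mathcal A(x)=\{i\mid x_i=l_i\text{ or }x_i=u_i\},$$

$$\mathcal B(x)=\{i\mid x_i=l_i,\ g_i(x)\ge0\}\cup\{i\mid x_i=u_i,\ g_i(x)\le0\}.$$

Setting the components of $g(x)$ in $\mathcal A(x)$ to zero gives the **reduced** gradient $g^R(x)$. Doing the same on $\mathcal B(x)$ gives the **projected** gradient $g^P(x)$. The solution $x^*$ of BQP is the only feasible point with $g^P=0$. It is **nondegenerate** if $g_i(x^*)\ne0$ for all $i\in\mathcal A(x^*)$. A subscript $k$ denotes evaluation at $x_k$, and $p_S$ is the part of a vector $p$ indexed by $S$.

Given a feasible point $\bar x$, we divide the indices with $g_i(\bar x)\neq0$ into

$$I=\{i\in\mathcal B(\bar x)\mid g_i(\bar x)\ne0\},\qquad J=\{i\notin\mathcal B(\bar x)\mid g_i(\bar x)\ne0\}.$$

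Thus $\bar x=x^*$ exactly when $J$ is empty. If $g_i(\bar x)>0$, then $i\in I$ means $\bar x_i=l_i$ and $i\in J$ means $\bar x_i>l_i$. The case $g_i(\bar x)<0$ is symmetric. This gives three facts about feasible points $x$.

**(a)** For $x$ near $\bar x$, an index of $I$ that is active at $x$ is binding at $x$.

**(b)** For $x$ near $\bar x$, no index $i\in J$ is binding at $x$, and $x_i$ can move a fixed positive distance in the direction of $-g_i(x)$ without leaving $[l_i,u_i]$.

**(c)** If $x_J=\bar x_J$, then $g(\bar x)^T(x-\bar x)\ge0$, and so $\frac\mu2\|x-\bar x\|^2\le Q(x)-Q(\bar x)$.

## 3. Conjugate gradient projection methods

### 3.1. Algorithmic Framework

The data of Framework #1 in [5] are a feasible $x_0$, constants $\sigma\in(0,1)$ and $\gamma\in(0,\frac12)$, and a forcing sequence $\eta_k\in[0,\infty]$. While $x_k\ne x^*$, it performs the following steps.

**Step 1 (direction).** If $\|g_k^R\|\le\eta_k$, take the **relaxing** direction

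$$p_k=-g_k^P+\beta_kp_{k-1},\qquad\text{with }\beta_k=0\text{ if }\mathcal B_k\ne\mathcal A_{k-1}.$$

Otherwise take the **restricted** direction

$$p_k=-g_k^R+\beta_kp_{k-1},\qquad\text{with }\beta_k=0\text{ if }\mathcal A_k\ne\mathcal A_{k-1}.$$

Also $\beta_0=0$. In all remaining cases

$$\beta_k=\|g_k^R\|^2/\|g_{k-1}^R\|^2.\tag{1}$$

**Step 2 (step size).** Put $\alpha_k^*=-g_k^Tp_k/p_k^THp_k$. Let $\alpha_k$ be the first of $\alpha_k^*,\sigma\alpha_k^*,\sigma^2\alpha_k^*,\dots$ that satisfies

$$Q([x_k+\alpha p_k]^\#)-Q(x_k)\le\gamma\alpha g_k^Tp_k.\tag{2}$$

**Step 3 (update).** Set $x_{k+1}=[x_k+\alpha_kp_k]^\#$.

We also allow, but do not require, any iteration to **reset**, that is, to replace Step 1 by $\beta_k=0$ and $p_k=-g_k^P$. A reset counts as a relaxing step. Resetting at every iteration gives the gradient projection method listed in [5, Table 3-1].

A **run** is a sequence of iterates for which Steps 1–3 can be carried out. A **restart** is an iteration with $\beta_k=0$.

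### 3.2. Convergence

Consider an infinite run. The right side of (2) is never positive at a trial step, so $Q(x_k)$ is nonincreasing and converges.

At a restart, $p_k$ vanishes on $\mathcal B_k$ and each of its components is $0$ or $-(g_k)_i$. Hence $g_k^Tp_k=-\|p_k\|^2$ and $\|H\|^{-1}\le\alpha_k^*\le\mu^{-1}$. By (2), along the restarts

$$\alpha_k\|p_k\|^2\to0,\qquad\text{and therefore}\qquad\|x_{k+1}-x_k\|\le\alpha_k\|p_k\|\to0.\tag{3}$$

**Lemma 3.1:** *Let $K$ be an infinite set of restarts along which $x_k\to\bar x$. Suppose that no step in $K$ activates a new index of $I$, that is, $I\cap\mathcal A_{k+1}\subseteq\mathcal A_k$ for $k\in K$. Then every limit point $\bar p$ of the bounded sequence $\{p_k\}_{k\in K}$ satisfies*

$$(\sigma-\gamma)\|\bar p_I\|^2+(1-\gamma)\|\bar p_J\|^2\le0.\tag{4}$$

**Proof:** We may assume $p_k\to\bar p\ne0$. Then $\alpha_k\to0$ by (3), so for large $k$ the step $t=\alpha_k/\sigma$ was tried and rejected. Drop the subscript $k$ and put $s=[x+tp]^\#-x$. Each $s_i$ lies between $0$ and $tp_i$, so $p_is_i\ge0$ and $g^Ts=-p^Ts$. The failure of (2) at $t$ therefore gives

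$$p^Ts/t<\gamma\|p\|^2+\tfrac12t\|H\|\,\|p\|^2.\tag{5}$$

For $i\in J$ we have $p_is_i=tp_i^2$ by (b).

For $i\in I$ we have $p_is_i\ge\sigma tp_i^2$. Indeed, if $i$ is active then $p_i=0$ by (a). If $i$ is not active, it is still inactive after the accepted step. That step thus moved $x_i$ by the full amount $\sigma tp_i$, and the rejected step moves it at least as far.

Letting $k\to\infty$ in (5) gives $\sigma\|\bar p_I\|^2+\|\bar p_J\|^2\le\gamma\|\bar p\|^2$. Since $\bar p$ vanishes outside $I\cup J$, this is (4). q.e.d.

**Proposition 3.1:** *Let $\gamma\le\sigma$ and let the forcing sequence be arbitrary. Every infinite run with infinitely many restarts converges to $x^*$.*

**Proof:** Let $\bar x$ be a limit point of the iterates at restarts, so that $Q(x_k)\to Q(\bar x)$. If $J$ is empty, then $\bar x=x^*$ and (c) gives $x_k\to x^*$. Suppose then that $J\neq\emptyset$.

Consider the infinite sets $K$ of restarts along which $x_k\to\bar x$ and $\mathcal A_k$ is a constant set $A$. Call such a set *maximal* if $|A\cap I|$ is as large as possible.

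*In a maximal set, $J\subseteq A$ and all but finitely many steps are restricted.* Along $K$ we have $x_{k+1}\to\bar x$ by (3). For large $k$ the indices of $A\cap I$ are binding by (a), so they stay active. If step $k$ activates another index of $I$, that index lies in $\mathcal B_{k+1}\setminus\mathcal A_k$ by (a), so $k+1$ is a restart. By maximality this happens only finitely often.

Lemma 3.1 and $\gamma\le\sigma$ now give $(p_k)_J\to0$ along $K$. But for $i\in J$ and large $k\in K$, fact (b) shows that $(p_k)_i=-(g_k)_i$ if the step is relaxing or if $i\notin A$. Since $g_i(\bar x)\ne0$, the claim follows.

*Some maximal set consists of relaxing steps.* Take a maximal $K$ and a large $k\in K$. Step $k$ is a restricted restart, and $x_k$ agrees with $\bar x$ on $A$. As long as the steps remain restricted, the directions vanish on the active set. Active variables then stay fixed and the active set can only grow, which accounts for at most $n$ further restarts. Hence there is a first relaxing step $k'>k$.

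The point $x_{k'}$ still agrees with $\bar x$ on $A\supseteq J$, so $x_{k'}\to\bar x$ by (c). By (b), for large $k$ the nonempty set $J\subseteq\mathcal A_{k'-1}$ is disjoint from $\mathcal B_{k'}$, so $k'$ is a restart. Since $\mathcal A_{k'}\supseteq A$, the indices $k'$ contain a maximal set.

The two claims contradict each other. q.e.d.

The hypothesis on restarts is asserted, in a stronger form, in the proof in [5]. The reason given is that the recurrence (1) is the conjugate gradient method on a face. This may cease to be true once a step has been shortened or has met a bound. The following rule makes it true.

> **Safeguard.** When Step 1 calls for (1), use it only if $x_k=x_{k-1}+\alpha_{k-1}^*p_{k-1}$ and $p_{k-1}$ vanishes on $\mathcal A_k$. Otherwise reset.

We use the classical result of Hestenes and Stiefel [7]. Let a strictly convex quadratic on an affine space of dimension at most $n$ have gradients $r_j$ at the iterates. Take exact steps along $d_0=-r_0$ and $d_j=-r_j+(\|r_j\|^2/\|r_{j-1}\|^2)d_{j-1}$. Then $r_j^Td_j=-\|r_j\|^2$, and $r_j=0$ for some $j\le n$.

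**Proposition 3.2:** *Let $\gamma\le\sigma$ and let the forcing sequence be arbitrary. With the safeguard, the iteration is well defined from every feasible $x_0$, and it either stops at $x^*$ or converges to $x^*$.*

**Proof:** Suppose (1) is used at iteration $k$. The variables in $\mathcal A_k$ did not move in the previous step, so $\mathcal A_k\subseteq\mathcal A_{k-1}$. The tests in Step 1 then give $\mathcal A_k=\mathcal A_{k-1}$ and, for a relaxing step, $g_k^P=g_k^R$. In both cases $g_k^R\ne0$. If $k-1$ was a restart, then $p_{k-1}=-g_{k-1}^R\ne0$, because $p_{k-1}$ vanishes on $\mathcal A_{k-1}$.

Consecutive uses of (1) are therefore conjugate gradient iterations on the affine hull of one face. Their denominators are nonzero, and there are fewer than $n$ of them in succession.

It follows that every $p_k$ is a descent direction with $x_k+\alpha p_k$ feasible for small $\alpha>0$. Whenever this point is feasible and $0<\alpha\le\alpha_k^*$,

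$$Q(x_k+\alpha p_k)-Q(x_k)\le\tfrac12\alpha g_k^Tp_k,\tag{6}$$

so (2) holds and Step 2 terminates. An infinite run has infinitely many restarts, and Proposition 3.1 applies. q.e.d.

The same lemma yields a corrected form of the finite termination result [5, Proposition 3.3].

**Proposition 3.3:** *Let $\gamma<\sigma$, let the forcing sequence be arbitrary, and let $x^*$ be nondegenerate. With the safeguard and no other resets, the iteration stops at $x^*$ after finitely many steps.*

**Proof:** Otherwise $x_k\to x^*$. Take $\bar x=x^*$, so that $I=\mathcal A(x^*)$. For large $k$ we have $\mathcal A_k\subseteq I$, hence $\mathcal A_k=\mathcal B_k$ by (a), and $p_k$ vanishes on $\mathcal A_k$. Thus $\mathcal A_k$ is eventually a constant set $A$. At late restarts $p_k=-g_k^R$, and Lemma 3.1 gives $(p_k)_I\to0$. This forces $A=I$.

Now $x^*$ lies in the relative interior of the current face and minimizes $Q$ on its affine hull. The points $x_k+\alpha_k^*p_k$ lie in that hull and have values at most $Q(x_k)$. They therefore tend to $x^*$ and are eventually feasible. By (6) the full step is accepted, so (1) is used at every late iteration. This contradicts the bound of fewer than $n$ successive uses. q.e.d.

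### 3.3. Relationship to existing results

Examining the last rejected step at a limit point is the standard argument for Armijo rules. It is also the plan of [5], from which we take the use of (c). The observation that a constraint with a nonzero multiplier stays active once it is reached appears in Bertsekas [2] and in the proof of [5, Proposition 3.3]. Restarting conjugate gradients when the face changes goes back to Polyak [9].

The closest convergence theory is that of Calamai and Moré [4], applied to bound constrained quadratics by Moré and Toraldo [8]. It rests on Bertsekas' test, whose right side is $\gamma g_k^T([x_k+\alpha p_k]^\#-x_k)$. That test asks for no decrease from the part of a step that the projection removes, so those results do not cover (2).

Jamming near a bound is a classical phenomenon [10]. Bertsekas [3] avoids it by treating nearly active constraints separately. Ferry, Gill, Wong and Zhang [6], who call (2) the quasi-Armijo condition, also work with an extended active set. Here the active sets are exact, and jamming is prevented by the comparison of accepted and rejected steps in Lemma 3.1. We have not found this comparison, the threshold $\sigma=\gamma$, or the examples below in the literature.

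## 4. Counterexamples

In both examples $x=(\xi_1,\xi_2)$ and the solution is nondegenerate.

### 4.1. The condition $\gamma\le\sigma$ is necessary

Let $\sigma<\gamma$. Choose $\epsilon>0$ and a power $a=\sigma^N$, $N\ge1$, such that

$$\frac{\sigma}{1-a}<\gamma-\epsilon^2.$$

Put $v=(1,-\epsilon)$ and $y_k=\prod_{j>k}(1-a^j)^{-1}$, so that $y_k$ decreases to $1$. Minimize

$$Q(x)=\tfrac12\|x\|^2+v^Tx\quad\text{subject to}\quad0\le\xi_1\le y_0,\quad|\xi_2|\le y_0.$$

The solution is $x^*=(0,\epsilon)$. Start at $x_0=(y_0-1)v$. We show by induction that

$$x_k=(y_k-1)v\quad\text{for all }k,$$

whatever forcing sequence and resets are used.

These points are interior and have gradients $g_k=y_kv$. Hence $p_k$ is a positive multiple of $-g_k$, and $\alpha_k^*p_k=-g_k$. The trial points are $[x_k-tg_k]^\#$ for $t=1,\sigma,\sigma^2,\dots$, and (2) demands a decrease of at least $\gamma ty_k^2(1+\epsilon^2)$.

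Let $t\ge a^{k+1}/\sigma$. Because $\xi_1\ge0$, the first variable contributes a decrease of at most

$$\tfrac12(y_k^2-1)\le y_k^2\Bigl(1-\frac1{y_k}\Bigr)\le y_k^2\,\frac{a^{k+1}}{1-a}<(\gamma-\epsilon^2)\,ty_k^2.$$

By convexity the second contributes at most $\epsilon^2ty_k^2$. So all these trials are rejected. The next trial, $t=a^{k+1}$, gives the feasible point $(y_{k+1}-1)v$ without projection, and it is accepted by (6). This completes the induction.

Thus $x_k\to(0,0)\ne x^*$, with or without the safeguard, and even if every iteration is a restart. The example locates one error in [5]. Its proof passes to the limit as though $g^P$ were continuous, but here $g_k^P\to(1,-\epsilon)$ while $g^P(0,0)=(0,-\epsilon)$.

### 4.2. The condition on restarts cannot be omitted

Let $\sigma\in(0,1)$ and $\gamma\in(0,\frac12)$ be arbitrary, and use the framework exactly as in [5], with no resets. Minimize

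$$Q(x)=\xi_1^2+\tfrac12\xi_2^2\quad\text{subject to}\quad-60\le\xi_1\le1,\quad|\xi_2|\le60,$$

so that $x^*=(0,0)$. Take $x_0=(-27,-54)$, $\eta_0=\eta_1=100$, and $\eta_k=0$ for $k\ge2$.

Then $p_0=(54,54)$ and $\alpha_0^*=\frac23$. The full step projects to $(1,-18)$. It decreases $Q$ by $2024$, which exceeds $-\frac12\alpha_0^*g_0^Tp_0=1944$, so it is accepted. Now $g_1=(2,-18)$ and $\mathcal B_1=\emptyset=\mathcal A_0$. Step 1 gives a relaxing direction with $\beta_1=\frac1{18}$, namely $p_1=(1,21)$.

We claim that for all $k\ge1$

$$x_k=(1,-y_k),\qquad p_k=\bigl((y_k/18)^2,\ P_k\bigr),\qquad\text{with }0<y_k\le P_k.$$

This holds for $k=1$. If it holds for $k$, then

$$0<-g_k^Tp_k=y_kP_k-y_k^2/162<y_kP_k\qquad\text{and}\qquad p_k^THp_k>P_k^2.$$

So $0<\alpha_k^*P_k<y_k$, and the full step projects to $(1,-y_{k+1})$ with $y_{k+1}=y_k-\alpha_k^*P_k>0$. It is accepted, since it decreases $Q$ by

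$$\tfrac12\alpha_k^*P_k(y_k+y_{k+1})>-\tfrac12\alpha_k^*g_k^Tp_k.$$

The active set is unchanged and $\|g_{k+1}^R\|=y_{k+1}>\eta_{k+1}$. Hence $p_{k+1}=(0,y_{k+1})+(y_{k+1}/y_k)^2p_k$, which has the claimed form.

The first variable equals $1$ forever, so the run does not converge to $x^*$. Since $\eta_k\to0$ and $x^*$ is nondegenerate, the example refutes Propositions 3.1, 3.2 and 3.3 of [5] as printed, for every $\sigma$ and $\gamma$.

## Conclusions

With the safeguard, the methods of Framework #1 converge on all strictly convex problems BQP, from all feasible starting points, if and only if $\gamma\le\sigma$. This holds for each forcing sequence. Without the safeguard, and with $\gamma\le\sigma$, an infinite run can fail only by ending in a recurrence that never restarts, and Section 4.2 shows that this can happen.

We have not decided whether that failure can occur for particular forcing sequences such as $\eta_k=\infty$. Nor have we treated finite termination on degenerate problems, the variant in [5] that replaces Step 2 by a search along a ray, or the second framework of that paper.
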